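# Function Spaces of Transformers: Direct and Inverse Approximation via Convex Softmax Partitions of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which functions a softmax Transformer can approximate when its weight norm is bounded but its width, number of heads and number of learned tokens are not. For causal Transformers, whose learned tokens precede the input, the answer is the differences of convex (DC) functions. A network of depth $L$ and product norm $\Lambda$ has DC seminorm at most $6^{6L}\Lambda$. Conversely, a single attention layer of norm $O(\log^2(1/\varepsilon))$ approximates any function of unit DC seminorm to accuracy $\varepsilon$. At polynomial rates the characterization is exact: for $0<s<2$ and any fixed depth, norm $O(\varepsilon^{1-2/s})$ suffices if and only if the target lies in an interpolation space $\mathcal D^s$ between the continuous and the DC functions. If the learned tokens may attend to the input, Lipschitz functions take the place of DC functions from depth two onward, and the required norm can drop exponentially. Our constructions use softmax partitions of unity whose geometry is set by a convex potential adapted to the target. On $d$-dimensional manifolds they need $O(\varepsilon^{-d/s})$ tokens, and they yield the exact order of the metric entropy of causal Transformers and the regression rate $n^{-2s/(2s+d)}$ on $\mathcal D^s$.

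## 1 Introduction

The Transformer [31] is the standard architecture for language and much of vision, and it is usually trained with far more parameters than the task requires. For such models, the size of the weights is a more informative measure of complexity than their number. This raises a basic question: *which functions can a Transformer of small norm represent?*

For two-layer networks this question leads to the Barron space [3] and to an exact description of the representation cost [20, 24]. The theory of Transformers provides universality [33], approximation rates for prescribed target classes [7, 15, 17, 22, 29], and norm-based generalization bounds [11, 30]. The approximation results give sufficient conditions on the target, sometimes with worst-case lower bounds. To our knowledge there is no matching inverse theorem, which would recover the regularity of an individual target from the rate at which Transformers approximate it.

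Our starting point is the softmax partition of unity (POU) of Shi and Liao [25]. They average the values of a Hölder function at centers $c$ with weights proportional to $\exp(-M|x-c|^2)$. Since $M|x|^2$ cancels in the normalization, the scores are affine in $x$, and attention can compute them.

The same cancellation occurs for every convex function $\psi$. If $\ell_c$ is a tangent plane of $\psi$ at $c$, then after normalization over $c$,

$$\exp\big(-(\psi(x)-\ell_c(x))\big)\quad\text{and}\quad\exp\big(\ell_c(x)\big)\quad\text{give the same weights.}\tag{1}$$

Attention can therefore localize in the geometry of any convex potential, and the potential can be fitted to the target. We prove that this mechanism accounts for all the approximation power of norm-bounded causal Transformers. Our contributions are as follows.

- **The function space of causal Transformers.** For every target and accuracy, the least Transformer norm agrees with the least DC seminorm up to a squared logarithm and a factor of two in the accuracy (Theorem 1). The constants are independent of the network size and at most quadratic in the input dimension.

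- **Exact approximation spaces.** We characterize the targets that attain each polynomial rate, with no logarithmic loss (Theorem 2). These spaces are the same at every depth.

- **The role of the mask.** With bidirectional attention and depth at least two, the Lipschitz constant replaces the DC seminorm. This gives an exponential separation in norm between the two masks (Theorem 3).

- **Learning on manifolds.** The token count, the metric entropy and the regression rate are governed by the intrinsic dimension (Theorems 4–6). The rates that [25] obtains for $\alpha$-Hölder functions hold on $\mathcal D^\alpha$, which contains functions that are only $\alpha/2$-Hölder.

Section 2 defines the architecture and its norm. Section 3 characterizes the function spaces on arbitrary compact domains, and Section 4 treats manifolds and generalization. Section 5 discusses related work and Section 6 concludes. Appendices A–C contain the proofs.

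**Notation.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The domain $\mathcal X$ is a nonempty compact subset of the closed unit ball $\mathbb B\subset\mathbb R^{\bar d}$, and $\|f\|_{\mathcal X}=\sup_{\mathcal X}|f|$. Targets are continuous functions on $\mathcal X$. The number $\mathcal N(\eta,S)$ is the least size of an $\eta$-net contained in $S$, so $\mathcal N(\eta,\mathcal X)\le(1+2/\eta)^{\bar d}$. Primes on functions of several variables denote derivatives along a line at unit speed. The constants $C,c>0$ may change from line to line.

## 2 Transformer architecture

As in [25], the input occupies one token. The initial tokens in $\mathbb R^D$ are

$$z_0=W_Ex+p_0,\qquad z_j=p_j\quad(1\le j\le P).$$

The vectors $p_j$ are learned. We call tokens $1,\dots,P$ the *memory tokens*; they may represent a soft prompt or padding with learned positional encodings.

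Let $\Pi(z)=z/\max\{1,|z|\}$ be the normalization used in [11], and let $\sigma$ be the ReLU. A block applies multi-head attention and then a point-wise feed-forward network (FFN). With $y_j=\Pi(z_j)$, the updates are

$$z_i\leftarrow z_i+\sum_{h=1}^{H}\sum_{j\in S_i}\frac{\exp(y_j^\top A^hy_i)}{\sum_{k\in S_i}\exp(y_k^\top A^hy_i)}\,V^hy_j,$$

$$z_i\leftarrow z_i+W^2\sigma\big(W^1\Pi(z_i)+b^1\big)+b^2 .$$

Here $A^h$ is the product of the key and query matrices, and $V^h$ is the product of the output and value matrices. After $L$ blocks the network returns $f(x)=w^\top z_0+b$. Unlike [25], we retain residual connections and normalization.

The sets $S_i$ form the mask. In a *causal* Transformer the memory precedes the input: $S_i=\{1,\dots,i\}$ for $i\ge1$, and $S_0=\{0,\dots,P\}$. In a *bidirectional* Transformer every $S_i$ equals $\{0,\dots,P\}$.

**Definition 1 (Norm-Bounded Transformer Class).** The norm of a Transformer is

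$$|w|\,\|W_E\|\prod_{\ell=1}^{L}\Big(1+\sum_h\|V_\ell^h\|\big(1+\|A_\ell^h\|\big)\Big)\Big(1+\|W^2_\ell\|_F\|W^1_\ell\|_F\Big).$$

The class $\mathcal T_L(\Lambda)$ consists of the functions computed by causal $L$-block Transformers of norm at most $\Lambda$, with arbitrary $D$, $P$, head counts and FFN widths. The class $\mathcal T^{\rm bi}_L(\Lambda)$ is its bidirectional counterpart. The cost of a target $g$ at accuracy $\varepsilon$ is

$$\Lambda_L(g,\varepsilon)=\inf\{\Lambda:\ \|f-g\|_{\mathcal X}\le\varepsilon\text{ for some }f\in\mathcal T_L(\Lambda)\},$$

and $\Lambda^{\rm bi}_L(g,\varepsilon)$ is defined in the same way.

Products of this kind appear in the bounds of [11, 30]. Tokens are normalized before a block reads them, and the norm does not charge for their number. Both classes scale linearly with $\Lambda$, are closed under adding constants, and increase with $L$. They coincide for $L=1$.

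## 3 Function spaces on compact domains

### 3.1 Causal Transformers and differences of convex functions

We use control functions in the sense of Veselý and Zajíček [32]. For a map $F$ on a convex set, write

$$\Delta F=(1-t)F(x)+tF(y)-F\big((1-t)x+ty\big),\qquad 0\le t\le1 .$$

**Definition 2 (DC Seminorm).** A real function $\phi$ *controls* $F$ if $|\Delta F|\le\Delta\phi$ for all $x,y,t$. The seminorm $[F]$ is the least $\lambda$ such that $F$ is $\lambda$-Lipschitz and has a $\lambda$-Lipschitz control.

When finite, the minimum is attained by the Arzelà–Ascoli theorem. For smooth maps, $\phi$ controls $F$ if $|F''|\le\phi''$ along every line. A scalar function $u$ is controlled by $\phi$ exactly when $\phi\pm u$ are convex. Thus $u$ is the difference of the convex $[u]$-Lipschitz functions $(\phi\pm u)/2$. Conversely, a difference of two convex $\lambda$-Lipschitz functions has seminorm at most $2\lambda$. Define

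$$\Lambda_{\rm DC}(g,\varepsilon)=\inf\{[u]:\ u:\mathbb R^{\bar d}\to\mathbb R,\ \|u-g\|_{\mathcal X}\le\varepsilon\}.$$

**Theorem 1 (Function Space of Causal Transformers).** There is an absolute constant $C$ such that the following hold.

(a) Every $f\in\mathcal T_L(\Lambda)$ satisfies $[f]\le6^{6L}\Lambda$.

(b) Let $[u]\le\lambda$, $\eta\in(0,1]$ and $m=\mathcal N(\eta/16,\mathcal X)$. There is a one-block Transformer $f$ without FFN, of norm at most $C\lambda\log^2(2m/\eta)$, such that $\|f-u\|_{\mathcal X}\le\eta\lambda$.

Consequently, for every target $g$, every $\varepsilon>0$ and every $L\ge1$,

$$6^{-6L}\Lambda_{\rm DC}(g,\varepsilon)\le\Lambda_L(g,\varepsilon)\le C\bar d^{\,2}\lambda\log^2\Big(2+\frac\lambda\varepsilon\Big),\qquad\lambda=\Lambda_{\rm DC}(g,\varepsilon/2).\tag{2}$$

The product norm is the usual bound on the first derivative of a network. Part (a) shows that its first power also controls the second derivative, in an averaged sense. Combined with (b), it shows that one attention layer can replace a causal Transformer of any fixed depth at a polylogarithmic cost in norm.

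*Proof Sketch of Theorem 1.* For (a), the second derivative of a softmax average is bounded by the variance of the score derivatives. Up to lower-order terms, this variance is the second derivative of the log-partition function, whose Lipschitz constant is only linear in $\|A^h\|$. Controls then compose across layers.

For (b), a convex function is close to a maximum of affine functions $\ell_j$, and hence to $M^{-1}\log Z_M$, where $Z_M=\sum_je^{M\ell_j}$. Doubling $M$ changes this quantity by $(2M)^{-1}\log(Z_M^2/Z_{2M})$. The increment is a superposition of heads with keys of order $M$ and values of order $1/M$, so all scales cost about the same. The full proof is in Appendix B.1. ∎

### 3.2 Exact approximation spaces

Removing the logarithms in (2) requires a finer construction. For a finite nonzero measure $\mu$ on pairs $(a,v)\in\mathbb R^{\bar d}\times\mathbb R$ with $|a|\le R$ and $|v|\le B$, we call

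$$h(x)=\frac{\int v\,e^{a\cdot x}\,d\mu}{\int e^{a\cdot x}\,d\mu}$$

an *$(R,B)$-POU*. It has $N$ *terms* if $\mu$ consists of $N$ atoms. The next lemma, proved in Appendix A.2, makes (1) quantitative.

**Lemma 1 (Convex Softmax POU).** Let $u:\mathbb R^{\bar d}\to[-B,B]$ have a $\lambda$-Lipschitz control $\phi$, where $\lambda>0$, and let $R\ge1$. Put

$$\psi(x)=\frac R\lambda\phi(x)+|x|-\log(1+|x|).$$

Let $\psi^*$ be the convex conjugate of $\psi$, and let $U=\{\psi^*<\infty\}$. Then

$$h(x)=\frac{\int_Uu(\nabla\psi^*(a))\,e^{a\cdot x-\psi^*(a)}\,da}{\int_Ue^{a\cdot x-\psi^*(a)}\,da}$$

is a well-defined $(2R,B)$-POU, and

$$\sup_{\mathbb R^{\bar d}}|h-u|\le\frac{\bar d\lambda}{R},\qquad[h]\le8\bar d\lambda .$$

The centers $\nabla\psi^*(a)$ accumulate where $\phi$ bends, and the weights narrow in the directions in which it bends. The bound on $[h]$ does not depend on $R$, which allows us to apply the lemma again to the residual.

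The approximation spaces are described by a $K$-functional [8]. For $0<s<2$, set

$$K(g,t)=\inf_u\big\{\|g-u\|_{\mathcal X}+t[u]\big\},\qquad\|g\|_{\mathcal D^s}=\|g\|_{\mathcal X}+\sup_{0<t\le1}t^{-s/2}K(g,t).$$

Let $\mathcal D^s$ be the space of targets for which this norm is finite.

**Theorem 2 (Direct and Inverse Approximation).** Let $0<s<2$. For a target $g$, the following are equivalent.

1. $g\in\mathcal D^s$.
2. For some depth $L$, we have $\Lambda_L(g,\varepsilon)=O(\varepsilon^{1-2/s})$ as $\varepsilon\to0$.
3. $\Lambda_1(g,\varepsilon)=O(\varepsilon^{1-2/s})$ as $\varepsilon\to0$.
4. For some $Q>1$ and $C>0$, we have $g=\sum_{k\ge0}h_k$ on $\mathcal X$, where $h_k$ is a $(CQ^k,CQ^{-ks/2})$-POU with finitely many terms.

As $s$ ranges over $(0,2)$, the exponent $1-2/s$ takes every negative value. The theorem therefore covers all polynomial rates.

*Proof Sketch of Theorem 2.* Theorem 1(a) gives the inverse direction. For the direct one, we apply Lemma 1 to successive residuals with $R=1,Q,Q^2,\dots$. At each stage, Carathéodory's theorem reduces the POU to finitely many terms. The bound on $[h]$ keeps earlier stages from spoiling the regularity of later residuals. The full proof is in Appendix B.2. ∎

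To compare with classical smoothness, let $C^s(\mathbb R^{\bar d})$ denote the bounded $s$-Hölder functions if $s\le1$. If $s>1$, let it denote the bounded functions with a bounded $(s-1)$-Hölder gradient.

**Proposition 1.** The space $\mathcal D^s$ contains the restriction of every function in $C^s(\mathbb R^{\bar d})$. It also contains $|u|^{s/2}$ whenever $[u]<\infty$. Every member of $\mathcal D^s$ is $s/2$-Hölder.

Thus a target may have a cusp of order $s/2$ along any convex hypersurface and still be approximated at the rate of a $C^s$ function.

### 3.3 Bidirectional Transformers and Lipschitz functions

Theorem 1(a) relies on the memory tokens being independent of $x$. If they can read the input, each can compute its own nonlinear feature, and these features need not share a control of small Lipschitz constant. Define $\Lambda_{\rm Lip}(g,\varepsilon)$ like $\Lambda_{\rm DC}(g,\varepsilon)$, with the Lipschitz constant of $u$ in place of $[u]$.

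**Theorem 3 (Function Space of Bidirectional Transformers).** There is an absolute constant $C$ such that, for every target $g$, every $\varepsilon>0$ and every $L\ge2$,

$$2^{-L}\Lambda_{\rm Lip}(g,\varepsilon)\le\Lambda^{\rm bi}_L(g,\varepsilon)\le C\bar d^{\,4}\lambda\log^3\Big(2\bar d+\frac\lambda\varepsilon\Big),\qquad\lambda=\Lambda_{\rm Lip}(g,\varepsilon/2).$$

Moreover, for $\mathcal X=[-1,1]$, an integer $N\ge2$ and $g_N(x)=\cos(\pi Nx)/N$,

$$\Lambda_2^{\rm bi}\Big(g_N,\frac1{2N}\Big)\le C\log^3N,\qquad\Lambda_L\Big(g_N,\frac1{2N}\Big)\ge6^{-6L}N\quad\text{for all }L.$$

The proof is in Appendix B.3. Together, Theorems 1 and 3 identify the function space for both masks at every depth.

## 4 Adaptivity to manifolds

We say that $\mathcal X$ is *$d$-regular* if it is covered by the images of the unit ball of $\mathbb R^d$ under $C^2$ maps $\Psi_1,\dots,\Psi_q:\mathbb R^d\to\mathbb R^{\bar d}$ with $|\Psi_i'|,|\Psi_i''|\le\kappa$, for some $\kappa\ge1$. Compact $d$-dimensional $C^2$ submanifolds are $d$-regular, as one sees by multiplying local parametrizations by cutoff functions. So are finite unions of them, even if they intersect. Every $\mathcal X$ is $\bar d$-regular.

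### 4.1 Approximation with few tokens

**Theorem 4 (Transformer Approximation on Manifolds).** Let $\mathcal X$ be $d$-regular, $0<s<2$, $\|g\|_{\mathcal D^s}\le1$ and $\varepsilon\in(0,1/e]$. There is a one-block Transformer $f$ without FFN such that $\|f-g\|_{\mathcal X}\le\varepsilon$, with

- norm at most $C\varepsilon^{1-2/s}$;
- $P\le C\varepsilon^{-d/s}$ memory tokens;
- $H\le C\log(1/\varepsilon)$ heads and embedding dimension $D=2\bar d+H+3$.

The constant $C$ depends on $s,d,q,\kappa$, and polynomially on $\bar d$.

The proof is in Appendix B.2. For $s\le1$, the number of tokens has the same order as in [25], on a larger class. For example, the Hölder bound of [25] assigns $O(\varepsilon^{-2d})$ tokens to $\sqrt{|x_1|}$, while Theorem 4 uses $O(\varepsilon^{-d})$.

### 4.2 Generalization analysis

Theorem 1 also determines the capacity of causal Transformers of unrestricted size.

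**Theorem 5 (Covering Number).** Let $\mathcal X$ be $d$-regular, and equip $\mathcal F=\{f\in\mathcal T_L(\Lambda):\|f\|_{\mathcal X}\le\Lambda\}$ with $\|\cdot\|_{\mathcal X}$. For $0<\eta\le\Lambda$,

$$\log\mathcal N(\eta,\mathcal F)\le C(\Lambda/\eta)^{d/2}.$$

If $\mathcal X$ contains a $d$-dimensional $C^2$ submanifold, then also $\log\mathcal N(\eta,\mathcal F)\ge c(\Lambda/\eta)^{d/2}$ for $\eta\le c\Lambda$. The constants depend only on $L$ and $\mathcal X$.

Now let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ be independent draws from a distribution $\rho$ on $\mathcal X\times[-1,1]$. Let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm of the input marginal. Put

$$\varepsilon=e^{-1}n^{-s/(2s+d)},\qquad\Lambda=C\varepsilon^{1-2/s},$$

where $C\ge2$ is the constant of Theorem 4. Let $f_{\mathcal S}$ minimize the empirical squared loss over a smallest $\varepsilon$-net of $\{f\in\mathcal T_L(\Lambda):\|f\|_{\mathcal X}\le2\}$.

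**Theorem 6.** If $\mathcal X$ is $d$-regular, $0<s<2$ and $\|f_\rho\|_{\mathcal D^s}\le1$, then

$$\mathbb E\|f_{\mathcal S}-f_\rho\|_\rho^2\le C'n^{-\frac{2s}{2s+d}},$$

where $C'$ depends only on $s$, $L$ and $\mathcal X$.

On a $d$-dimensional cube this is the minimax rate for the smaller class $C^s$ [27], so it cannot be improved. Theorems 5 and 6 are proved in Appendix C.

## 5 Related work and discussion

**Table 1.** Comparison with earlier approximation results. An inverse theorem deduces the regularity of an individual target from its cost.

| References | Model | Complexity | Targets | Inverse theorem |
|---|---|---|---|---|
| Savarese et al. [24], Ongie et al. [20] | Two-layer ReLU | Norm | Second-order (Radon) variation | Yes |
| Petrov et al. [22] | Prefixed head | Tokens | Lipschitz | No |
| de Feo [7] | Transformer | Parameters | Sobolev, Hölder, Barron | No |
| Shi and Liao [25] | Two-block Transformer | Parameters | Hölder, $\alpha\le1$ | No |
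| **This paper** | Causal, any depth | Norm | DC and $\mathcal D^s$ | Yes |
| **This paper** | Bidirectional, depth $\ge2$ | Norm | Lipschitz | Yes |

**Approximation Theory of Transformers.** The closest work is [25], from which we take the softmax POU and the cancellation behind (1). Petrov et al. [22] and Hsu and Lai [16] approximate functions by prompting. Liu et al. [19] and Gu et al. [13] relate attention to max-affine functions and maxout networks. Sui et al. [28] show that the approximation rank of an attention matrix grows with exponent half the interaction dimension. The same exponent appears in our Lemma 3, whose net follows Dudley's method for convex bodies [10].

**Function Spaces of Neural Networks.** In one dimension, $[u]$ is comparable to $\sup|u'|$ plus the total variation of $u'$, and hence to the two-layer ReLU cost of [24]. In higher dimensions attention is stronger. ReLU networks of fixed depth whose Frobenius norms, biases included, have product $\Lambda$ have Rademacher complexity $O(\Lambda/\sqrt n)$ [12]. Appendix C gives functions of bounded DC seminorm that realize all sign patterns on $n\asymp\varepsilon^{-d/2}$ points with amplitude $2\varepsilon$. Arguing as in [18], some of them require ReLU norm at least $c\varepsilon^{1-d/4}$ at accuracy $\varepsilon$. This is polynomially large for $d\ge5$, whereas Theorem 1 gives $O(\log^2(1/\varepsilon))$ for attention. The absence of a depth hierarchy in (2) also contrasts with the norm separation between ReLU networks of depths two and three [21].

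**Convex Methods.** The calculus of DC maps is due to Hartman [14] and Veselý and Zajíček [32]. DC structure has been used for ReLU networks [34], log-sum-exp networks [6] and regression [26]. Weights of the form (1) occur in Bregman clustering [2], and exponential weights that reproduce affine functions occur in mesh-free methods [1]. The integration by parts in Lemma 1 is the one Diaconis and Ylvisaker [9] use for conjugate priors.

## 6 Conclusion

Norm-bounded causal Transformers approximate the differences of convex functions, and sums of softmax POUs attain every polynomial rate available at any fixed depth. Letting the memory tokens read the input enlarges the space to the Lipschitz functions.

Several questions remain open. We do not know whether the logarithms in Theorems 1 and 3 are necessary, or how the spaces change when the depth grows with the accuracy. The estimator of Theorem 6 searches a finite net, and our results do not show that gradient descent finds a suitable convex potential.

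## References

[1] M. Arroyo and M. Ortiz. Local maximum-entropy approximation schemes: a seamless bridge between finite elements and meshfree methods. *Int. J. Numer. Methods Eng.* 65, 2006.

[2] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.

[3] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.

[4] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.

[5] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[6] G. Calafiore, S. Gaubert and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Trans. Neural Netw. Learn. Syst.* 31, 2020.

[7] F. de Feo. Approximation theory for Transformers. arXiv:2612.28866, 2026.

[8] R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

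[9] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.* 7, 1979.

[10] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[11] B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

[12] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[13] L. Gu, L. Yang and F. Zhou. On the expressive power of Transformers for maxout networks and continuous piecewise linear functions. arXiv:2603.03084, 2026.

[14] P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.* 9, 1959.

[15] A. Havrilla and W. Liao. Understanding scaling laws with statistical and approximation theory for transformer neural networks on intrinsically low-dimensional data. *NeurIPS*, 2024.

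[16] A. Hsu and R. Lai. Training-free universal approximation by prompting random Transformers. arXiv:2608.09558, 2026.

[17] H. Jiang and Q. Li. Approximation rate of the Transformer architecture for sequence modeling. *NeurIPS*, 2024.

[18] Y. Jiao, Y. Wang and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.* 65, 2023.

[19] H. Liu, J. Y.-C. Hu, Z. Song and H. Liu. Attention mechanism, max-affine partition, and universal approximation. Preprint, 2025.

[20] G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

[21] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.

[22] A. Petrov, P. Torr and A. Bibi. Prompting a pretrained Transformer can be a universal approximator. *ICML*, 2024.

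[23] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[24] P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

[25] Z. Shi and W. Liao. Learning theory of Transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.

[26] A. Siahkamari, A. Gangrade, B. Kulis and V. Saligrama. Piecewise linear regression via a difference of convex functions. *ICML*, 2020.

[27] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[28] Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

[29] S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.

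[30] J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. *AISTATS*, 2024.

[31] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[32] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289, 1989.

[33] C. Yun, S. Bhojanapalli, A. Rawat, S. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

[34] L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

# Appendix

Appendix A proves the preliminary lemmas. Appendix B proves the approximation results, and Appendix C proves the generalization results.

## A Proof of preliminary results

### A.1 Calculus of DC maps

The composition rule below is from [32]. We include its proof to track the constant.

**Lemma 2.**

(i) If $F$ takes values in the convex domain of $G$, then $[G\circ F]\le3[G][F]$.

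(ii) $[\Pi]\le6$ in every dimension.

(iii) Every $(R,B)$-POU $h$ satisfies $[h]\le2BR$.

*Proof.* (i) Let $\phi$ and $\gamma$ be optimal controls of $F$ and $G$. Put $x_t=(1-t)x+ty$ and $\bar F=(1-t)F(x)+tF(y)$, so that $|\bar F-F(x_t)|\le\Delta\phi$. With $\Delta G$ taken at the points $F(x)$ and $F(y)$,

$$\Delta(G\circ F)=\Delta G+G(\bar F)-G(F(x_t)).$$

The same identity holds for $\gamma$. Hence

$$|\Delta(G\circ F)|\le\Delta\gamma+[G]\Delta\phi\le\Delta(\gamma\circ F)+2[G]\Delta\phi .$$

So $\gamma\circ F+2[G]\phi$ is a $3[G][F]$-Lipschitz control. The map $G\circ F$ is itself $[G][F]$-Lipschitz.

(ii) Write $\Pi=G\circ F$, where $F(z)=(z,\max\{1,|z|\})$ and $G(z,t)=z/t$ on the convex set $\{t\ge\max\{1,|z|\}\}$. The last coordinate of $F$ controls $F$, so $[F]\le\sqrt2$.

Let $\gamma(z,t)=(1+|z|^2)/(2t)$, which is $\sqrt2$-Lipschitz on this set. Along a unit direction $(e,\tau)$, put $r=e-\tau z/t$. Then $|G'|=|r|/t\le\sqrt2$, and

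$$|G''|=\frac{2|\tau||r|}{t^2}\le\frac{|r|^2}{t}+\frac{\tau^2}{t^3}=\gamma''.$$

Thus $[G]\le\sqrt2$, and (i) gives the claim.

(iii) Let $\Phi(x)=\log\int e^{a\cdot x}d\mu$, which is $R$-Lipschitz. Let $\mathbb E_x$ denote expectation under the probability measure $\beta_x=e^{a\cdot x-\Phi(x)}\mu$. Along a unit direction $e$, put $\xi=e\cdot(a-\mathbb E_xa)$ and $\nu=\mathbb E_x\xi^2\le R^2$. Differentiation gives

$$\Phi''=\nu,\qquad h'=\mathbb E_x[v\xi],\qquad h''=\mathbb E_x[v(\xi^2-\nu)].\tag{3}$$

Hence $|h'|\le BR$ and $|h''|\le2B\Phi''$. ∎

### A.2 The convex softmax POU

*Proof of Lemma 1.*

**Step 1: The conjugate.** The function $\psi$ is strictly convex and $(R+1)$-Lipschitz. So $U$ is nonempty, convex, and contained in $\{|a|\le2R\}$.

We show that $U$ is open. Let $\phi_1=R\phi/\lambda$, and let $\omega(e)=\lim_{t\to\infty}\phi_1(te)/t$ for unit vectors $e$. Since $\phi_1$ is Lipschitz, $\omega$ is continuous and the limit is uniform. Convexity gives $\phi_1(te)\le\phi_1(0)+t\omega(e)$. For $a\in U$ and all $t>0$, therefore,

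$$t\,a\cdot e\le\psi^*(a)+\psi(te)\le\psi^*(a)+\phi_1(0)+t(\omega(e)+1)-\log(1+t).$$

This forces $a\cdot e<\omega(e)+1$ for every $e$. Conversely, these strict inequalities imply that $\psi(x)-a\cdot x\to\infty$ as $|x|\to\infty$, so that $a\in U$. By compactness of the sphere, $U$ is open.

For $a\in U$, the function $\psi(x)-a\cdot x$ has a unique minimizer $c(a)$. Hence $\psi^*$ is $C^1$ on $U$, with $\nabla\psi^*=c$ and $a\in\partial\psi(c(a))$ [23, Theorems 23.5, 25.1 and 25.5]. By lower semicontinuity, $\psi^*$ tends to $\infty$ at the boundary of $U$.

**Step 2: Integration by parts.** Fix $x$, and let $p(a)=e^{a\cdot x-\psi^*(a)}\le e^{\psi(x)}$. On each chord of $U$, the function $p$ is log-concave and tends to zero at both ends. Its variation along the chord is thus at most $2e^{\psi(x)}$. So $\nabla p=(x-c)p$ is integrable, and for every polynomial $\zeta$,

$$\mathbb E_x[\zeta(a)(c-x)]=\mathbb E_x[\nabla\zeta(a)].\tag{4}$$

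**Step 3: Approximation.** Put $t=\lambda/R$. The functions $\psi_\pm=(\psi\pm u/t)/2$ are convex, with $\psi_++\psi_-=\psi$ and $t(\psi_+-\psi_-)=u$. Choose $a_\pm\in\partial\psi_\pm(x)$, and set $a_0=a_++a_-$. The quantities

$$D_\pm=\psi_\pm(c)-\psi_\pm(x)-a_\pm\cdot(c-x)$$

are nonnegative. Since $a\in\partial\psi(c)$, their sum is at most $\Gamma=(a-a_0)\cdot(c-x)$. Therefore

$$u(c)=u(x)+t(a_+-a_-)\cdot(c-x)+r,\qquad|r|=t|D_+-D_-|\le t\Gamma.\tag{5}$$

By (4), $\mathbb E_x[c-x]=0$ and $\mathbb E_x\Gamma=\bar d$. Taking expectations in (5) gives $|h(x)-u(x)|\le t\bar d$.

**Step 4: Stability.** Let $\xi$ and $\nu$ be as in (3). We have $\mathbb E_x[\xi^2-\nu]=0$, and (4) gives $\mathbb E_x[(\xi^2-\nu)(c-x)]=2e\,\mathbb E_x\xi=0$. Inserting (5) into (3) leaves $h''=\mathbb E_x[r(\xi^2-\nu)]$. Another application of (4) gives

$$\mathbb E_x[\Gamma\xi^2]=\mathbb E_x\big[\operatorname{div}_a\big((a-a_0)\xi^2\big)\big]=(\bar d+2)\nu .$$

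Hence

$$|h''|\le t\,\mathbb E_x[\Gamma(\xi^2+\nu)]=(2\bar d+2)\,t\,\Phi''.$$

So $\phi_h=(2\bar d+2)t\Phi$ controls $h$, and its Lipschitz constant is at most $(2\bar d+2)t\cdot2R\le8\bar d\lambda$.

Since $h$ is bounded, the convex functions $\phi_h\pm h$ are bounded above by $8\bar d\lambda|x|$ plus a constant. They are therefore $8\bar d\lambda$-Lipschitz, and so is their half-difference $h$. ∎

### A.3 Reducing the number of terms

We use Carathéodory's theorem for integrals [4]. Given $N$ functions integrable with respect to a positive measure, there is a positive measure with at most $N$ atoms, located in any prescribed set of full measure, that gives them the same integrals.

**Lemma 3.** Let $\mathcal X$ be $d$-regular, let $h$ be an $(R,B)$-POU with $R\ge1$, and let $\delta\in(0,1]$. There is an $(R,B)$-POU $\tilde h$ with at most $(\bar d+2)\,q\,(13\sqrt{\kappa R}/\delta)^d$ terms such that $\|h-\tilde h\|_{\mathcal X}\le\delta B$.

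*Proof.* Let $\Phi$ be as in (3). For each chart $\Psi$, put $F(\tau)=\Phi(\Psi(\tau))+\kappa R|\tau|^2$. Since $\Phi$ is convex and $R$-Lipschitz,

$$F''\ge\kappa R\ \text{ on }\mathbb R^d,\qquad|\nabla F(\tau)|\le3\kappa R\ \text{ for }|\tau|\le1.\tag{6}$$

In particular, $\nabla F$ is a bijection of $\mathbb R^d$. Choose a net $\{\zeta_i\}$ of the ball of radius $3\kappa R$, with mesh $r=\delta\sqrt{\kappa R}/2$ and at most $(13\sqrt{\kappa R}/\delta)^d$ points. Put $\tau_i=(\nabla F)^{-1}(\zeta_i)$ and $c_i=\Psi(\tau_i)$, and collect the points $c_i$ from all charts.

Apply Carathéodory's theorem to the components of $e^{a\cdot c_i}(1,a,v)$. This gives a POU $\tilde h$ with the stated number of terms. Its log-partition function $\tilde\Phi$ has the same tangent plane $\ell_i$ at $c_i$ as $\Phi$, and $\tilde h(c_i)=h(c_i)$. We claim that for every $x\in\mathcal X$,

$$\Phi(x)-\max_i\ell_i(x)\le\delta^2/8,\qquad\tilde\Phi(x)-\max_i\ell_i(x)\le\delta^2/8.\tag{7}$$

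Write $x=\Psi(\tau)$ with $|\tau|\le1$, and choose $i$ with $|\nabla F(\tau)-\zeta_i|\le r$. Strong convexity gives

$$F(\tau)-F(\tau_i)-\zeta_i\cdot(\tau-\tau_i)\le r|\tau-\tau_i|-\frac{\kappa R}2|\tau-\tau_i|^2\le\frac{\delta^2}8 .$$

The function $\ell_i\circ\Psi+\kappa R|\cdot|^2$ is convex and has the same value and gradient as $F$ at $\tau_i$. It therefore lies above the tangent plane of $F$ at $\tau_i$, which gives $\Phi(x)-\ell_i(x)\le\delta^2/8$. The function $\tilde F$ built from $\tilde\Phi$ also satisfies (6) and $\nabla\tilde F(\tau_i)=\zeta_i$. So the same argument proves the second inequality in (7).

Now let $i$ maximize $\ell_i(x)$. We have $\mathrm{KL}(\beta_{c_i}\,\|\,\beta_x)=\Phi(x)-\ell_i(x)$. By (7) and Pinsker's inequality, $|h(x)-h(c_i)|\le\delta B/2$. The same bound holds for $\tilde h$ with the same $i$, and $h(c_i)=\tilde h(c_i)$. ∎

### A.4 Maxima as sums of softmax averages

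**Lemma 4.** Let $\ell_1,\dots,\ell_m$ be functions on $\mathcal X$ with $0\le\max_j\ell_j\le3$. Let $\eta\in(0,1]$ and $T=\log(2m/\eta)$. There are a constant $b$ and softmax averages $h_1,\dots,h_H$ such that

$$\Big\|\max_j\ell_j-b-\sum_kh_k\Big\|_{\mathcal X}\le\eta.$$

Each $h_k$ has at most $2m^2$ terms, with constant values in $[-B_k,B_k]$. Each of its scores is either constant or equal to $M_k(\ell_i+\ell_j)$ plus a constant, where $M_k\ge1$. For an absolute constant $C$,

$$H\le CT^2/\eta,\qquad\sum_kB_k\le CT,\qquad\sum_kB_kM_k\le CT^2 .$$

*Proof.* Let $Z_M=\sum_je^{M\ell_j}$ and $J=\lceil\log_2(2m/\eta)\rceil$. Then $2^{-J}\log Z_{2^J}$ is within $2^{-J}\log m\le\eta/2$ of $\max_j\ell_j$, and

$$2^{-J}\log Z_{2^J}=\frac12\log\frac{Z_1^2}{1}-\sum_{i=0}^{J-1}2^{-i-1}\log\frac{Z_{2^i}^2}{Z_{2^{i+1}}}.\tag{8}$$

Each logarithm has an argument $\omega=X/Y$ in $[1,W]$, where $W=e^6m^2$. Both $X$ and $Y$ are sums of exponentials of scores of the allowed form, with $M=1$ in the first term and $M=2^i$ in the others. We use the identity

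$$\log\omega=\int_{\mathbb R}\Big(\frac{\omega}{\omega+e^t}-\frac1{1+e^t}\Big)dt .$$

The integrand lies between $0$ and $\min\{e^t,We^{-t}\}$, and its total variation is at most $2$. Restricting to $|t|\le\log(12W/\eta)$ costs at most $\eta/6$. A Riemann sum with mesh at most $\eta/12$ costs another $\eta/6$. It needs at most $CT/\eta$ nodes, of total weight at most $CT$. The coefficients in (8) have absolute sum at most $3/2$, so these replacements cost at most $\eta/2$ in total.

At each node, $1/(1+e^t)$ is constant in $x$. The term $\omega/(\omega+e^t)=X/(X+e^tY)$ is a softmax average with values $0$ and $1$. Multiply these values by the quadrature weight and by the coefficient in (8). This gives $\sum_kB_k\le CT$. In each of the $J+1$ terms of (8), the absolute coefficient times $M$ equals $1/2$. Hence $\sum_kB_kM_k\le CT(J+1)\le CT^2$. ∎

### A.5 Constructing Transformers for sums of POUs

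**Lemma 5.** For $1\le k\le H$, let $h_k$ be a softmax average with scores $R_k\gamma_{kj}(x)+b_{kj}$ and values $|v_{kj}|\le B_k$, where $R_k\ge1$ and $B_k>0$. Let $P$ be the total number of terms, let $\eta\in(0,1]$, and put

$$S=\sum_kB_k,\qquad\Lambda_0=\sum_kB_k\big(R_k+\log(4P/\eta)\big).$$

Then $\sum_kh_k$ can be approximated on $\mathbb B$ to accuracy $\eta S$ in each of the following cases, with $C$ absolute.

(a) Suppose $\gamma_{kj}(x)=a_{kj}\cdot x$ with $|a_{kj}|\le1$. Then one block without FFN suffices, with $H$ heads, $P$ memory tokens, $D=2\bar d+H+3$ and norm at most $C\Lambda_0$.

(b) Suppose each $\gamma_{kj}$ is either zero or of the form $-(|x-c|_1+|x-c'|_1)/(4\sqrt{\bar d})$ with $c,c'\in\mathbb B$. Then two bidirectional blocks suffice, with norm at most $C\sqrt{\bar d}\log(2P)\Lambda_0$.

*Proof.* In both cases $|\gamma_{kj}|\le1$ on $\mathbb B$. Shift the biases so that $\max_jb_{kj}=0$ for each $k$. Put

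$$E_k=2R_k+\log(4P/\eta),\qquad\bar b_{kj}=\max\{b_{kj},-E_k\}.$$

(a) Divide the coordinates into the fields (query, one, key, bias, value, label). Let $e_k$ be the $k$-th basis vector of $\mathbb R^H$, and set

$$z_0=\tfrac12(x,1,0,0,0,0),\qquad z_{kj}=\tfrac12\big(0,0,a_{kj},\bar b_{kj}/E_k,v_{kj}/B_k,e_k\big).$$

These vectors lie in the unit ball, so $\Pi$ fixes them. Define

$$y^\top A^k\tilde y=4R_k\,\mathrm{key}(y)\cdot\mathrm{query}(\tilde y)+4E_k\big(\mathrm{bias}(y)+\mathrm{label}_k(y)\big)\,\mathrm{one}(\tilde y).$$

Let $V^k$ multiply the value field by $2B_k/S$ and annihilate the other fields. Let $w$ read the value field with weight $S$. Since $\|A^k\|\le6E_k$, the norm is at most $C\Lambda_0$.

Consider head $k$ at the input token, and subtract $E_k$ from all its scores. Token $(k,j)$ then has score $R_k\gamma_{kj}(x)+\bar b_{kj}$. Every other token, including token $0$, has score at most $R_k-E_k$. After the readout, all values lie in $[-B_k,B_k]$.

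The head is thus obtained from $h_k$ by adding unnormalized mass at most $(P+1)e^{R_k-E_k}$. The denominator of $h_k$ is at least $e^{-R_k}$, so the relative added mass is at most $2Pe^{2R_k-E_k}=\eta/2$. The error of head $k$ is therefore at most $\eta B_k$.

(b) Make the key field scalar, and add the fields (copy, $c$, $c'$, flag, indicator). Store all fields multiplied by $1/3$ instead of $1/2$. Before this scaling, the tokens are as follows.

- Every token has $\mathrm{one}=1$ and $\mathrm{key}=\mathrm{copy}=0$.
- The input token has $\mathrm{query}=x$ and $\mathrm{indicator}=\mathrm{flag}=1$.
- Token $(k,j)$ has bias, value and label as in (a). It stores its centers $c,c'$, or has $\mathrm{flag}=1$ if $\gamma_{kj}=0$.

All remaining fields are zero. Up to the second attention layer, each token has at most nine nonzero fields, each of norm at most $1$ before scaling. So $\Pi$ again acts as the identity.

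The first block has one head. Using the fields indicator and one, it gives score $\log P$ to the input token and score $0$ to the others. Every token then puts weight exactly $1/2$ on the input token. The value matrix sends twice the query field to the copy field, so every token receives $x$. This layer contributes a factor at most $C\log(2P)$ to the norm.

The first FFN has $4\bar d$ units. In terms of the unscaled fields, they are

$$\sigma\big(\pm(\mathrm{copy}_i-c_i)-2\,\mathrm{flag}\big),\qquad\sigma\big(\pm(\mathrm{copy}_i-c_i')-2\,\mathrm{flag}\big).$$

All of them vanish when $\mathrm{flag}=1$. The FFN writes their sum, multiplied by $-1/(4\sqrt{\bar d})$, into the key field. That field now equals $\gamma_{kj}(x)$, and this layer contributes a factor at most $C\sqrt{\bar d}$.

The second block is the one from (a), with the field one in place of query and the constants adjusted to the scale $1/3$. The error analysis is unchanged. ∎

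## B Proof of approximation results

### B.1 Proof of Theorem 1

**Step 1: One head.** Under the causal mask, the memory tokens are independent of $x$ in every layer. A head therefore acts on the normalized input token $y$, with $|y|\le1$, as

$$G(y)=\sum_{j=0}^P\beta_jv_j,\qquad\beta_j=e^{s_j-\Phi},\qquad\Phi=\log\sum_je^{s_j}.$$

Here $s_0=y^\top Ay$ and $v_0=Vy$, while $s_j=y_j^\top Ay$ and $v_j=Vy_j$ for $j\ge1$. With $\alpha=\|A\|$ and $B=\|V\|$, we have

$$|s_j'|,\,|s_j''|\le2\alpha,\qquad|v_j|,\,|v_j'|\le B,\qquad v_j''=0 .$$

Let $\nu=\sum_j\beta_j(s_j'-\Phi')^2\le4\alpha^2$. Differentiation gives

$$\Phi''=\nu+\sum_j\beta_js_j'',\qquad\beta_j'=\beta_j(s_j'-\Phi'),\qquad\beta_j''=\beta_j\big((s_j'-\Phi')^2+s_j''-\Phi''\big).$$

Hence $\sum_j|\beta_j'|\le2\alpha$, $\sum_j|\beta_j''|\le2\nu+4\alpha$ and $\nu\le\Phi''+2\alpha$. It follows that

$$|G'|\le B(1+2\alpha),\qquad|G''|\le B(2\nu+8\alpha)\le\big(2B\Phi+6\alpha B|y|^2\big)''.\tag{9}$$

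The control on the right is $16\alpha B$-Lipschitz on the unit ball. So $[G]\le16\|V\|(1+\|A\|)$.

**Step 2: Composition.** By Lemma 2, the attention update $z\mapsto z+\sum_hG^h(\Pi(z))$ has seminorm at most

$$1+288\sum_h\|V^h\|(1+\|A^h\|).$$

Let $w_i^1$ be the rows of $W^1$ and $w_i^2$ the columns of $W^2$. The map $y\mapsto W^2\sigma(W^1y+b^1)$ is controlled by $\sum_i|w_i^2|\,\sigma(w_i^1\cdot y+b_i^1)$. The map and its control both have Lipschitz constant at most $\sum_i|w_i^2||w_i^1|\le\|W^2\|_F\|W^1\|_F$. So the FFN update has seminorm at most $1+18\|W^2\|_F\|W^1\|_F$.

The embedding has seminorm $\|W_E\|$, each of the $2L$ compositions costs a factor $3$, and the readout costs $|w|$. Since $3\cdot288\cdot3\cdot18=6^6$, part (a) follows.

**Step 3: The direct estimate.** By scaling, assume $\lambda=1$. Up to a constant, $u=\phi_+-\phi_-$, where $\phi_\pm$ are convex and $1$-Lipschitz with $\phi_\pm(0)=2$. Take tangent planes of $\phi_\pm$ at the $m$ points of an $\eta/16$-net of $\mathcal X$. On $\mathcal X$, their maximum lies between $\phi_\pm-\eta/8$ and $\phi_\pm$, and hence in $[0,3]$.

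Apply Lemma 4 with accuracy $\eta/8$ to both maxima, and put $T=\log(2m/\eta)$. We find that $u$ is within $\eta/2$ of a constant plus a sum of $(2M_k,B_k)$-POUs, where

$$S=\sum_kB_k\le CT,\qquad\sum_kB_kM_k\le CT^2,\qquad P\le Cm^2T^2/\eta .$$

Lemma 5(a), with accuracy parameter $\min\{1,\eta/(2S)\}$, realizes this sum to accuracy $\eta/2$. The logarithm in $\Lambda_0$ is at most $CT$, so the norm is at most $CT^2$. This proves (b).

**Step 4: The cost bounds.** The lower bound in (2) follows from (a). For the upper bound, take $\lambda'>\lambda$ and a function $u$ with $[u]\le\lambda'$ and $\|u-g\|_{\mathcal X}\le\varepsilon/2$. If $\lambda'\le\varepsilon/2$, the constant $u(0)$ suffices. Otherwise apply (b) with $\eta=\varepsilon/(2\lambda')$ and $m\le(33/\eta)^{\bar d}$. Finally let $\lambda'\downarrow\lambda$. ∎

### B.2 Proofs of Theorems 2 and 4 and Proposition 1

*Proof of Theorem 4.*

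**Step 1: Parameters.** Let $\theta=s/2$. Define $Q$ and $\delta$ by

$$Q^{1-\theta}=74\bar d,\qquad\delta^{(1-\theta)/2}=\frac1{26\bar dQ^\theta}.$$

Using $\min\{\delta,8Q^{-j}\}\le8\delta^{(1-\theta)/2}Q^{-j(1+\theta)/2}$ and summing geometric series, we obtain

$$72\bar d\sum_{j\ge1}Q^{-j(1-\theta)}<1,\qquad13\bar dQ^\theta\sum_{j\ge1}Q^{j\theta}\min\{\delta,8Q^{-j}\}\le1.\tag{10}$$

Put $R_k=Q^k$, $\epsilon_k=Q^{-k\theta}$ and $B_k=13\bar dQ^\theta\epsilon_k$. Then $\delta B_k\le\epsilon_k$.

**Step 2: Iteration.** We construct $(2R_k,B_k)$-POUs $h_k$ and $\tilde h_k$, where $\tilde h_k$ has at most $CR_k^{d/2}$ terms. With $g_k=g-\sum_{i<k}\tilde h_i$, they will satisfy

$$\|g_k\|_{\mathcal X}\le B_k,\qquad[h_k]\le72\bar d\,\epsilon_kR_k,\qquad\|h_k-\tilde h_k\|_{\mathcal X}\le\delta B_k.\tag{11}$$

The first inequality holds for $k=0$. Suppose that it holds for $k$, and that stages $0,\dots,k-1$ have been constructed. Lemma 2(iii) gives $[h_i-\tilde h_i]\le8B_iR_i$. Since $K(\cdot,t)$ is a seminorm,

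$$K(g_k,R_k^{-1})\le\epsilon_k+\sum_{i<k}\frac{[h_i]}{R_k}+\sum_{i<k}B_i\min\Big\{\delta,\frac{8R_i}{R_k}\Big\}<3\epsilon_k .$$

The last inequality is (10) with $j=k-i$. Hence there is a function $u$ with $\|g_k-u\|_{\mathcal X}\le3\epsilon_k$ and $[u]\le3\epsilon_kR_k$.

Clip $u$ to $[-B_k,B_k]$. This does not increase $\|g_k-u\|_{\mathcal X}$. The clipping map $y\mapsto(|y+B_k|-|y-B_k|)/2$ has seminorm at most $1$, so Lemma 2(i) gives $[u]\le9\epsilon_kR_k$ after clipping.

Lemma 1 with $R=R_k$ now provides $h_k$ with $|h_k-u|\le9\bar d\epsilon_k$ and $[h_k]\le72\bar d\epsilon_kR_k$. Lemma 3 provides $\tilde h_k$. Finally,

$$\|g_{k+1}\|_{\mathcal X}\le3\epsilon_k+9\bar d\epsilon_k+\delta B_k\le13\bar d\epsilon_k=B_{k+1},$$

which completes the induction.

**Step 3: Realization.** Let $H$ be the least integer with $B_H\le\varepsilon/2$. Then $1\le H\le C\log(1/\varepsilon)$ and $R_{H-1}\le C\varepsilon^{-2/s}$. Summing geometric series over $k<H$ gives

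$$S=\sum_kB_k\le C,\qquad\sum_kB_kR_k\le C\varepsilon^{1-2/s},\qquad P\le C\varepsilon^{-d/s}.$$

Apply Lemma 5(a) to $\tilde h_0,\dots,\tilde h_{H-1}$ with $\eta=\varepsilon/(2S)$. The total error is at most $\varepsilon$. The norm is at most $C\varepsilon^{1-2/s}+C\log(1/\varepsilon)\le C\varepsilon^{1-2/s}$. Both $Q$ and $1/\delta$ are polynomially bounded in $\bar d$, and hence so are all the constants. ∎

*Proof of Theorem 2.* By scaling and Theorem 4 with $d=\bar d$, statement 1 implies statement 3. By (11), it also implies statement 4. Statement 3 clearly implies statement 2.

Assume statement 2. Theorem 1(a) gives $K(g,t)\le\varepsilon+Ct\varepsilon^{1-2/s}$ for all small $\varepsilon$. Choosing $\varepsilon=t^{s/2}$ gives $K(g,t)\le Ct^{s/2}$ for small $t$. For the remaining $t\le1$, use $K(g,t)\le\|g\|_{\mathcal X}$. Hence $g\in\mathcal D^s$.

Assume statement 4. Take $u=\sum_{Q^k\le1/t}h_k$. Then $\|g-u\|_{\mathcal X}\le Ct^{s/2}$, and Lemma 2(iii) gives $[u]\le Ct^{s/2-1}$. Again $g\in\mathcal D^s$. ∎

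*Proof of Proposition 1.* Let $g\in C^s(\mathbb R^{\bar d})$. Let $u$ be its convolution with an even, smooth, compactly supported mollifier at scale $r=\sqrt t\le1$. The standard estimates give $|g-u|\le Cr^s$ and $|u'|,|u''|\le Cr^{s-2}$. On $\mathbb B$, the function $u$ is thus controlled by $Cr^{s-2}|x|^2$. Lemma 2 gives $[u\circ\Pi]\le Cr^{s-2}$, and so $K(g,t)\le Ct^{s/2}$.

Next let $[u]<\infty$, and put $G(y)=\max\{|y|,t\}^{s/2}$. Then $G\circ u$ is within $t^{s/2}$ of $|u|^{s/2}$. The derivative $G'$ has supremum and total variation at most $4t^{s/2-1}$. A primitive of its cumulative variation controls $G$, so $[G]\le4t^{s/2-1}$. Lemma 2(i) gives $K(|u|^{s/2},t)\le(1+12[u])t^{s/2}$.

Finally, every $u$ is $[u]$-Lipschitz. Hence $|g(x)-g(y)|\le2K(g,|x-y|/2)$ for $x,y\in\mathcal X$, which gives the Hölder bound. ∎

### B.3 Proof of Theorem 3

**Step 1: Lower bound.** Measure perturbations of the token sequence by their largest token norm. Along a perturbation of unit size, the normalized tokens satisfy $|s_j'|\le2\|A\|$ and $|v_j'|\le\|V\|$. So the first estimate in (9) remains valid for any mask. Since $\Pi$ is $1$-Lipschitz, every $f\in\mathcal T^{\rm bi}_L(\Lambda)$ is $2^L\Lambda$-Lipschitz.

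**Step 2: Upper bound.** Let $u$ be $1$-Lipschitz with $u(0)=2$, and let $\eta\in(0,1]$. Take a smallest $\eta/(8\sqrt{\bar d})$-net $c_1,\dots,c_m$ of $\mathcal X$, and put $\ell_j(x)=u(c_j)-|x-c_j|_1$. On $\mathcal X$,

$$u-\eta/4\le\max_j\ell_j\le u .$$

Apply Lemma 4 with accuracy $\eta/4$. The resulting scores have the form required in Lemma 5(b), with $R_k=4\sqrt{\bar d}M_k$. Realize their sum to accuracy $\eta/2$, as in Appendix B.1.

With $T=\log(2m/\eta)\le C\bar d\log(2\bar d/\eta)$, we have $\log(2P)\le CT$ and $\Lambda_0\le C\sqrt{\bar d}\,T^2$. The network therefore has error at most $\eta$ and norm at most

$$C\bar d\,T^3\le C\bar d^{\,4}\log^3(2\bar d/\eta).$$

The cost bound follows by scaling, as in Step 4 of Appendix B.1.

**Step 3: Separation.** The function $g_N$ is $\pi$-Lipschitz, which gives the bidirectional bound.

Suppose that $\|u-g_N\|_{\mathcal X}\le1/(2N)$, and let $\phi$ be an optimal control of $u$. Consider second differences with step $1/N$ at the points $j/N$, $|j|<N$. Those of $u$ have absolute value at least $2/N$, so those of $\phi$ are at least $2/N$. The latter telescope to a sum at most $2[u]/N$. Hence $[u]\ge2N-1\ge N$, and Theorem 1(a) gives the causal bound. ∎

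## C Proof of generalization results

### C.1 Bounding the covering number

We use Bronshtein's theorem [5]. The convex $1$-Lipschitz functions $[-1,1]^d\to[-1,1]$ have uniform metric entropy at most $C_d\eta^{-d/2}$ at each scale $\eta\in(0,1]$.

*Proof of Theorem 5.* Let $f\in\mathcal F$ and $\lambda=6^{6L}\Lambda$. By Theorem 1(a), $f=\phi_+-\phi_-$ with $\phi_\pm$ convex and $\lambda$-Lipschitz. We may assume that $|\phi_\pm|\le\Lambda$ at a fixed point of $\mathcal X$. For each chart $\Psi$, the two functions

$$\phi_\pm(\Psi(\tau))+\kappa\lambda|\tau|^2,\qquad\tau\in[-1,1]^d,$$

are convex, with suprema and Lipschitz constants at most $C\lambda$ in absolute value. Their difference is $f\circ\Psi$.

Assign to each of these $2q$ functions a nearest element of a Bronshtein net of radius $\eta/4$. Two members of $\mathcal F$ with the same assignments differ by at most $\eta$ on $\mathcal X$. There are at most $\exp(C(\Lambda/\eta)^{d/2})$ assignments, which proves the upper bound.

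For the lower bound, let $r\le1$, and choose $m\ge cr^{-d}$ points $c_i\in\mathcal X$ at mutual distance at least $2r$. Fix a smooth function $\zeta:\mathbb R^{\bar d}\to[0,1]$ supported in $\mathbb B$ with $\zeta(0)=1$. For $\omega\in\{\pm1\}^m$, put

$$u_\omega(x)=r^2\sum_i\omega_i\,\zeta\big((x-c_i)/r\big).$$

These functions are bounded by $r^2$ and supported in $2\mathbb B$. Their first and second derivatives are bounded uniformly in $r$ and $\omega$. They are therefore controlled by $C\sqrt{1+|x|^2}$, and $[u_\omega]\le C$.

Apply Lemma 1 with $B=r^2$ and $R=Cr^{-2}$, then Lemma 3, and then Lemma 5(a), each with error at most $r^2/6$. This gives $f_\omega\in\mathcal T_1(C_1)$ with $\|f_\omega-u_\omega\|_{\mathcal X}\le r^2/2$, where $C_1\ge2$ is independent of $r$. The $2^m$ functions $\Lambda f_\omega/C_1$ belong to $\mathcal F$ and are $\Lambda r^2/C_1$-separated. Choosing $r^2=3C_1\eta/\Lambda$ completes the proof. ∎

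### C.2 Deriving the learning rate

*Proof of Theorem 6.* Let $\mathcal G$ be the net that defines $f_{\mathcal S}$. Theorems 4 and 5 give

$$\min_{f\in\mathcal G}\|f-f_\rho\|_{\mathcal X}\le2\varepsilon,\qquad\log|\mathcal G|\le C(\Lambda/\varepsilon)^{d/2}\le C\varepsilon^{-d/s}.$$

For $f\in\mathcal G$, let $\xi_f=(f(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar\xi_f$ be its sample mean. Then

$$\mathbb E\xi_f=\|f-f_\rho\|_\rho^2,\qquad|\xi_f|\le9,\qquad\mathbb E\xi_f^2\le25\,\mathbb E\xi_f .$$

By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$,

$$|\bar\xi_f-\mathbb E\xi_f|\le\tfrac12\mathbb E\xi_f+C\,\frac{t+\log|\mathcal G|}{n}\qquad\text{for all }f\in\mathcal G.$$

Since $f_{\mathcal S}$ minimizes $\bar\xi_f$, on this event

$$\|f_{\mathcal S}-f_\rho\|_\rho^2\le12\varepsilon^2+C\,\frac{t+\varepsilon^{-d/s}}{n}.$$

Integrating the tail bound in $t$ and inserting $\varepsilon=e^{-1}n^{-s/(2s+d)}$ gives the stated rate. ∎
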